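# Combinatorial Diffusion Auctions: The Optimal Welfare Ratio on Undirected Networks Equals the Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial diffusion auctions that are incentive compatible (IC), individually rational (IR) and weakly budget balanced (WBB) are known to exist. We determine how much welfare they can guarantee for general monotone valuations, with no bound on the numbers of items and bidders. The *critical depth* of a network is the largest number of bidders that lie on all paths from the seller to one bidder, counting that bidder. On undirected networks of critical depth at most $h$, the best guarantee of a randomized IC, IR and WBB auction is exactly $1/h$ of the optimal welfare. More generally, guarantees $\alpha_1\ge\alpha_2\ge\cdots\ge0$ for the different depths can be met together if and only if $\sum_h\alpha_h\le1$. For $h=1$ our auction is deterministic and fully efficient, and this case extends to directed networks.

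## 1 Introduction

In a combinatorial auction, bidders have values for bundles of items. In a diffusion auction, the seller reaches bidders only through invitations along a social network, so bidders must be willing to invite their competitors. The VCG mechanism can handle both features, but it may run a deficit [2].

Li, Li, Cao and Zhao [1] avoid the deficit with a framework, DCAF, in which selected bidders act as dealers and resell bundles. Their main theorem states that the resulting auctions are IC, IR and WBB. Their concrete mechanism, DRM, can also reward a bidder who wins nothing, a property they call EPI4NW. The theorem gives no welfare guarantee. For instance, if the seller has two neighbors and there are no other bidders, DRM excludes one of them without reading the bids. Its welfare is zero when only that bidder values the items.

We obtain the same properties together with the best possible welfare guarantee in terms of critical depth. This parameter can be much smaller than the distance from the seller. It equals one on every 2-connected network, including arbitrarily large cycles and grids.

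Our contributions, for general monotone valuations, are as follows.

- We give a framework that turns any IC and IR classical auction with non-negative payments into an IC, IR and WBB diffusion auction. On every network of critical depth one, directed or not, it reproduces the outcome of the classical auction among **all** reachable bidders (Theorem 1 and Corollary 1).
- We give a deterministic mechanism that is IC, IR, WBB and EPI4NW. On every undirected network, its welfare is at least the optimum over all bidders whom no other single bidder can cut off. A lottery over such mechanisms obtains $1/h$ of the full optimum when the critical depth is at most $h$ (Theorems 2 and 4).
- We prove that no randomized mechanism does better when the numbers of items and bidders are unrestricted. This holds even for single-minded bidders on trees, with IC, IR and WBB required only in expectation (Theorem 3).

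## 2 Related Work

### 2.1 Combinatorial Auction

Without a network, the VCG mechanism [11] is IC, IR and efficient, and its payments are non-negative. Dobzinski, Nisan and Schapira [12] give a universally truthful $O(\sqrt m)$-approximation for $m$ items that runs in polynomial time with demand queries. Either auction can be used in our framework.

### 2.2 Diffusion Auction

Li et al. [2] introduced diffusion auctions and the single-item mechanism IDM. No IC, IR and WBB mechanism is efficient on all networks [3], and no deterministic one has a constant welfare ratio [4]. Both impossibility proofs use a bidder who can cut off another bidder.

Multi-unit mechanisms include LDM-Tree [5] and MUDAN [6]. Zhang et al. [7] use randomization to approximate welfare, up to an additive term, in single-item and multi-unit auctions with bounded values.

Apart from [1], the closest work is that of Fang et al. [8]. Their MetaMSN and MetaMSN-m also transform classical auctions into diffusion auctions. The welfare bound for MetaMSN compares it with an auction among the seller's neighbors. Guo et al. [9] study monotone allocation rules, with applications to single-minded bidders. We are not aware of an earlier published tight welfare ratio for general valuations under IC, IR and WBB.

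Several of our ingredients come from earlier work. Confining competition to a distance layer appears in [5], and dividing probability among distance layers appears in the single-item mechanism of Jia et al. [10]. Dealers with a fixed resale revenue come from [1]. Cross-checking reports about shared information is a classical device in implementation theory [13]. Our lower bound uses the standard equal-revenue distribution, and it resembles the free-riding argument of Mailath and Postlewaite [14].

## 3 The Model

A seller $s$ has a finite set $M$ of $m\ge1$ items. Each bidder $i\in N=\{1,\dots,n\}$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and a set $r_i$ of neighbors. The seller's neighbor set $r_s$ is known. The network is *undirected* if the neighbor relation is symmetric, as in [1, 4]. It need not be connected.

Bidder $i$ reports a valuation $v_i'$ and a set $r_i'\subseteq r_i$. The *reported digraph* has arcs $s\to j$ for $j\in r_s$ and $i\to j$ for $j\in r_i'\cap N$. We use the following notation in this digraph.

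- $Q$ is the set of *qualified* bidders, those reachable from $s$.
- $Q_{-i}$ is the set of bidders reachable from $s$ after deleting $i$.
- $F_i=Q\setminus(Q_{-i}\cup\{i\})$ is the set of *followers* of $i$. In the terms of [1], these are her critical children other than herself.

**Definition 1 (Diffusion Auction).** A diffusion auction maps reports to disjoint bundles $\pi_i$ and payments $p_i\in\mathbb R$. Unqualified bidders receive nothing, pay nothing and do not affect the outcome. The utility of bidder $i$ is $v_i(\pi_i)-p_i$.

**Definition 2 (Properties).** A diffusion auction is

- *IC* if reporting $(v_i,r_i)$ maximizes the utility of each bidder $i$, whatever the others report;
- *IR* if reporting $v_i$ gives non-negative utility, for every $r_i'\subseteq r_i$ and whatever the others report;
- *WBB* if $\sum_i p_i\ge0$ for all reports;
- *EPI4NW* if, in some instance, some bidder has $\pi_i=\emptyset$ and $p_i<0$.

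A randomized auction satisfies IC, IR or WBB *universally* if it does so for every outcome of its coins. It satisfies them *in expectation* if the inequalities hold for expected utilities and payments.

Welfare, $\sum_i v_i(\pi_i)$, is evaluated at truthful reports. Let $\mathrm{OPT}(S)$ be the largest welfare of an allocation among the bidders in $S$, and let $\mathrm{OPT}=\mathrm{OPT}(Q)$.

**Definition 3 (Critical Depth).** The *level* of a reachable bidder $j$ is the number of bidders, including $j$, that lie on every path from $s$ to $j$. Let $L_\ell$ be the set of bidders of level $\ell$ in the true network. The *critical depth* is the largest level.

On a tree, a bidder's level equals her distance from $s$. On any network of critical depth at most $h$, restricting an optimal allocation to each level gives

$$\mathrm{OPT}(L_1)+\dots+\mathrm{OPT}(L_h)\ge \mathrm{OPT}.\tag{1}$$

**Fact 1.** *The report of a qualified bidder $i$ does not affect $Q_{-i}$ or her distance $d$ from $s$. Nor does it affect which bidders are at each distance up to $d$.*

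Indeed, a shortest path to $i$ uses no arc leaving $i$. Hence no path from $s$ of length at most $d$ uses such an arc.

## 4 Stable Selection Framework

The framework selects a set of bidders from the reported links and runs a classical auction among them. The difficulty is that a bidder may hide links in order to change her competitors. We allow her to change them, but in that case we do not let her trade.

**Definition 4 (Stable Selection Process).** A selection process maps the neighbor reports of the qualified bidders to sets $T\subseteq P\subseteq Q$. Members of $P$ are *participants* and members of $T$ are *traders*. The process is *stable* if, whenever a trader enlarges her reported neighbor set and the other reports are fixed, she remains a trader and $P$ is unchanged.

### 4.1 Two Processes for Directed Networks

> **Distance Process** (parameter $\ell$). Let $P=T$ be the set of bidders at distance $\ell$ from $s$ in the reported digraph.

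> **No-Cut Process.** Let $P$ be the set of qualified bidders who are nobody's follower. Let $T=\{i\in P: Q_{-i}\subseteq P\}$.

**Proposition 1.** *Both processes are stable. At truthful reports on a network of critical depth one, the no-cut process returns $P=T=Q$.*

*Proof.* The distance process is stable by Fact 1.

In the no-cut process, let $i\in T$. Every qualified bidder outside $Q_{-i}\cup\{i\}$ follows $i$, so $P=Q_{-i}\cup\{i\}$. Now let $i$ add arcs. The set $Q_{-i}$ is unchanged. All old paths remain, so no member of $P$ becomes a follower. Hence $P$ still equals $Q_{-i}\cup\{i\}$, and $i\in T$.

The last claim holds because a network of critical depth one has no followers. ∎

### 4.2 Audited Level Process

We next want to select a whole level. Doing so directly is not stable: on a cycle, a bidder who hides one link can remove many competitors from level one. In an undirected network, however, the other end of the hidden link reports it.

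> **Audited Level Process** (parameter $\ell$).
>
> 1. Form the undirected graph $H$. It has an edge $\{s,j\}$ for each $j\in r_s$, and an edge $\{i,j\}$ whenever bidders $i$ and $j$ report each other.
> 2. Let $K$ be the set of bidders connected to $s$ in $H$. Let $K_{-i}$ be the set of bidders connected to $s$ in $H-i$.
> 3. Let $P$ be the set of bidders in $K$ whose level in $H$ is $\ell$.
> 4. Bidder $i$ *passes the audit* if she reports every $j\in K_{-i}$ who reports her. Let $T$ be the set of participants who pass.

Every path from $s$ in $H$ is a path in the reported digraph. Thus $K\subseteq Q$ and $K_{-i}\subseteq Q_{-i}$, and the output depends only on qualified reports.

For a bidder $z$, let $H_z$ be the subgraph of $H$ induced by $K_{-z}\cup\{s,z\}$.

**Lemma 1.** *If two report profiles give the same $H_z$, and $z\in P$ in one of them, then they give the same $P$.*

*Proof.* In both profiles $z\in K$, because this holds exactly when $z$ has a neighbor in $H_z$.

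Consider either profile, and let $Y=K\setminus(K_{-z}\cup\{z\})$. No edge joins $Y$ to $K_{-z}\cup\{s\}$. A path from $s$ can therefore enter and leave $Y$ only through $z$. So every simple path from $s$ to a vertex of $H_z$ stays in $H_z$, and $H_z$ determines the levels of its own bidders. In particular, $z$ has level $\ell$ in both profiles.

Every path from $s$ to a bidder $y\in Y$ begins with a path to $z$, so $y$ has level greater than $\ell$. Hence $P$ is the set of bidders of level $\ell$ in $H_z$. ∎

**Proposition 2.** *The audited level process is stable. At truthful reports on an undirected network, it returns $P=T=L_\ell$.*

*Proof.* Let a trader $i$ enlarge her report. This affects only edges at $i$, so $H-i$ and $K_{-i}$ are unchanged. She therefore still passes the audit. Before and after the change, her $H$-neighbors in $K_{-i}$ are exactly the members of $K_{-i}$ who report her. Thus $H_i$ is unchanged, and so is $P$ by Lemma 1.

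At truthful reports on an undirected network, $H$ is the true network and everybody passes. ∎

Stability holds for arbitrary reports of the other bidders. We use undirectedness only to evaluate welfare.

### 4.3 The Framework

Let $\mathcal A$ be a classical combinatorial auction, defined for every set of bidders.

> **Stable Selection Framework (SSF).**
>
> 1. Compute $(P,T)$ by a selection process.
> 2. Run $\mathcal A$ on the reported valuations of $P$.
> 3. Give each trader the bundle and payment chosen by $\mathcal A$. All other bidders receive nothing and pay nothing.

The bids of $P\setminus T$ stay in the auction. As a result, a trader cannot affect her own outcome by changing who else trades.

**Theorem 1.** *Suppose the selection process is stable, and $\mathcal A$ is IC and IR with non-negative payments. Then SSF is IC, IR and WBB. If $\mathcal A$ is randomized, these properties hold in the same sense, universally or in expectation, as the assumptions on $\mathcal A$.*

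*Proof.* **IR.** A trader receives her outcome in $\mathcal A$, and every other bidder has utility zero.

**WBB.** Each payment is either zero or a payment of $\mathcal A$.

**IC.** Fix the other reports and a deviation $(v_i',r_i')$.

*Case 1: $i\notin T$ after deviating.* Her utility is zero, and truthful reporting gives at least zero by IR.

*Case 2: $i\in T$ after deviating.* By stability, reporting $r_i$ makes her a trader with the same set $P$. Within this set, reporting $v_i$ is optimal because $\mathcal A$ is IC. ∎

**Corollary 1.** *Let $\mathcal A$ be as in Theorem 1. For each item below there is an IC, IR and WBB diffusion auction with the stated property.*

1. *On every network of critical depth one, directed or not, it gives the allocation and payments of $\mathcal A$ run on all of $Q$. With VCG, it is deterministic and efficient on these networks.*
2. *If $\mathcal A$ is a $\gamma$-approximation of welfare, its expected welfare is at least $\mathrm{OPT}/(\gamma h)$ on every undirected network of critical depth at most a given $h$.*

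*Proof.* For item 1, use the no-cut process. For item 2, use the audited level process with $\ell$ uniform in $\{1,\dots,h\}$, and apply (1). ∎

The processes run in polynomial time. With the auction of [12], item 2 therefore gives an $O(h\sqrt m)$-approximation in polynomial time with demand queries.

## 5 Dealer VCG Mechanism

SSF never pays a bidder. We now add resale at a fixed price, which gives EPI4NW without weakening the welfare guarantee.

### 5.1 The Mechanism

Fix a level $\ell$ and any price $\rho>0$, both independent of the reports.

> **Dealer VCG Mechanism, $\mathrm{DVM}_\ell$.**
>
> 1. Compute $(P,T)$ by the audited level process. Call the participants *dealers*. A bidder $y$ is *willing* if $v_y'(M)\ge\rho$. A dealer $z$ is *backed* if $F_z$ contains a willing bidder.
> 2. For $S\subseteq P$, let $W(S)$ be the optimal reported welfare among $S$. Let $c(S)=\rho$ if $S$ contains a backed dealer, and $c(S)=0$ otherwise. Put $\Phi(S)=\max\{W(S),c(S)\}$.
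> 3. *Direct sale.* If $W(P)\ge c(P)$, choose an allocation $(b_i)_{i\in P}$ attaining $W(P)$ by a fixed tie-breaking rule. Give $b_i$ to each $i\in T$.
> 4. *Resale.* Otherwise, let $z$ be the backed dealer of least index. If $z\in T$, order her followers by distance from $s$, breaking ties by index. The first willing follower receives $M$ and pays $\rho$.
> 5. Each $i\in T$ pays $p_i=v_i'(\pi_i)-\Phi(P)+\Phi(P\setminus\{i\})$. All unspecified bundles are empty and all unspecified payments are zero.

Followers and distances are taken in the reported digraph, not in $H$. Thus a bidder cannot become a follower by hiding her own links.

**Example.** Take the cycle $s,1,3,4,2,s$, attach bidder 5 to bidder 3, and let $M=\{a,b\}$, $\ell=1$ and $\rho=10$. Each bidder wants one bundle.

| Bidder | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bundle | $ab$ | $a$ | $a$ | $b$ | $ab$ |
| Value | 4 | 1 | 5 | 3 | 12 |

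Here $P=\{1,2,3,4\}$, $W(P)=8$ and $\Phi(P\setminus\{3\})=4$. Bidder 5 buys both items for 10, bidder 3 is paid 6, and the seller keeps 4. If bidder 3 hides bidder 5, her utility falls to 4. If she hides bidder 4, she fails the audit and gets nothing.

### 5.2 Properties

**Lemma 2.** *Let $z$ be a dealer.*

1. *$F_z$ contains no dealer, and $F_z\cap F_{z'}=\emptyset$ for every other dealer $z'$.*
2. *Suppose $z\in T$, and a bidder $i\in F_z\cup\{z\}$ enlarges her reported neighbor set. Then $P$ and $Q_{-z}$ are unchanged, and $z$ remains a trader. Moreover, $F_z$ loses no member, and $F_{z'}$ gains no member for any other dealer $z'$.*

*Proof.* (1) If $y\in F_z\cap K$, every path from $s$ to $y$ in $H$ passes through $z$. So $y$ has a higher level than $z$ and is not a dealer.

Suppose $y\in F_z\cap F_{z'}$, and take a simple directed path from $s$ to $y$. By symmetry, assume that $z$ precedes $z'$ on it. Since $z'\notin F_z$, the part up to $z'$ can be replaced by a path avoiding $z$. This contradicts $y\in F_z$.

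(2) Since $i\notin Q_{-z}$, the set $Q_{-z}$ is unchanged. If $i=z$, the claims about $P$ and $T$ follow from stability. If $i\ne z$, they follow from Lemma 1, because $H_z$ and the audit of $z$ depend only on the reports of $Q_{-z}\cup\{z\}$.

The set $Q$ loses no member, so neither does $F_z$. Finally, let $y\in F_{z'}$ after the change. By part 1, $y\in Q_{-z}$, so $y$ was already qualified before the change. Each old path to $y$ is still a path and hence contains $z'$. Thus $y$ was already in $F_{z'}$. ∎

**Theorem 2.** *$\mathrm{DVM}_\ell$ is deterministic, IC, IR, WBB and EPI4NW. On every undirected network its welfare is at least $\mathrm{OPT}(L_\ell)$.*

*Proof.* By Lemma 2(1), the resale buyer is never a dealer.

**IR.** A trader who reports her true valuation has utility $\Phi(P)-\Phi(P\setminus\{i\})\ge0$. A resale buyer who does so has utility $v_i(M)-\rho\ge0$. Everybody else has utility zero.

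**WBB.** In a direct sale, trader $i$ pays
$$\Phi(P\setminus\{i\})-\sum_{j\in P\setminus\{i\}}v_j'(b_j)\ge0 .$$
In the resale case, $\Phi(P)=\Phi(P\setminus\{i\})=\rho$ for each trader $i\ne z$, so these traders pay zero. If $z\in T$, she is paid at most $\rho$ and the buyer pays $\rho$. If $z\notin T$, no money changes hands.

**IC.** Fix the other reports. By IR, it suffices to consider a deviation that gives bidder $i$ positive utility.

*Case 1: $i$ is a trader after deviating.* Apply Lemma 2(2) with $z=i$. Under truthful reporting she is a trader with the same $P$.

Let $w$ be $W(P)$ computed with her true valuation, and let $w^-=W(P\setminus\{i\})\le w$. Let $a=c(\{i\})$ and $e=c(P\setminus\{i\})$ under truthful reporting, and let $a'$ and $e'$ be the same quantities under the deviation. She follows no dealer, so her valuation does not affect who is backed. Lemma 2(2) therefore gives $a'\le a$ and $e\le e'$.

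Under the deviation, her utility is
$$\big[v_i(\pi_i)-v_i'(\pi_i)+\Phi(P)\big]-\max\{w^-,e'\}.$$
In a direct sale, the bracket equals $v_i(b_i)+\sum_{j\in P\setminus\{i\}}v_j'(b_j)\le w$. In the resale case, it equals $\rho=\max\{a',e'\}$. Her utility is thus at most
$$\max\{w,a,e'\}-\max\{w^-,e'\}\le\max\{w,a,e\}-\max\{w^-,e\}.$$
The inequality holds because $t\mapsto\max\{A,t\}-\max\{w^-,t\}$ is non-increasing whenever $A\ge w^-$. The right side is her truthful utility.

*Case 2: $i$ is the resale buyer after deviating.* Let $z$ be her dealer. Her utility is positive, so $v_i(M)>\rho$. Now let her report truthfully.

By Lemma 2(2), $P$ is unchanged, $z\in T$, and $i$ is a willing follower of $z$. The value $W(P)$ is unchanged because $i\notin P$. No other dealer becomes backed, since her follower set gains no member and does not contain $i$. So the resale again goes through $z$.

By Fact 1, and since $Q_{-z}$ is unchanged, the same followers of $z$ precede $i$. None of them is willing. Hence $i$ again buys $M$ for $\rho$, and the deviation gains nothing.

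**EPI4NW.** Take a path of $\ell+1$ bidders starting at $s$. The last bidder values $M$ at $\rho$, and the others have zero valuations. The $\ell$-th bidder receives no item and is paid $\rho$.

**Welfare.** By Proposition 2, $P=T=L_\ell$. A direct sale yields $\mathrm{OPT}(L_\ell)$. A resale yields at least $\rho>\mathrm{OPT}(L_\ell)$. ∎

## 6 Optimality

### 6.1 Randomized Mechanisms

A bidder is *single-minded* with bundle $b$ and value $x$ if she values supersets of $b$ at $x$ and all other bundles at zero.

Our construction places a crowd of small single-minded bidders at each level. A crowd has large total value but can be charged almost nothing. It must be served when it is the last crowd, and the member who invites the next crowd can always make it the last. These inviters conflict with each other, and there is no money to compensate them.

We first record the standard equal-revenue bound.

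**Lemma 3.** *Consider a mechanism that is IC and IR in expectation, and fix the reports of all bidders except $j$. Suppose $j$ is truthful and single-minded, with a fixed bundle and fixed neighbors. If her value is $\varepsilon/U$ with $U$ uniform in $\{1,\dots,k\}$, then her expected payment is at most $\varepsilon/k$.*

*Proof.* When $U=a$, let $x_a$ be her probability of receiving her bundle, $q_a$ her expected payment, and $w_a=\varepsilon x_a/a-q_a$ her expected utility. IR gives $w_k\ge0$. IC gives $w_{a-1}-w_a\ge\varepsilon x_a/(a(a-1))$ for $a\ge2$. Therefore
$$\sum_{a=1}^k w_a=kw_k+\sum_{a=2}^k(a-1)(w_{a-1}-w_a)\ge\sum_{a=2}^k\frac{\varepsilon x_a}{a}.$$
It follows that $\sum_a q_a\le\varepsilon x_1\le\varepsilon$. ∎

**Theorem 3.** *For every $h\ge1$ and $\varepsilon>0$ there are finite sets $N$ and $M$ with the following property. Let a diffusion auction be IC, IR and WBB in expectation, and let $\alpha_1,\dots,\alpha_h\ge0$. Suppose that, for each $\ell\le h$, its expected welfare is at least $\alpha_\ell\,\mathrm{OPT}$ whenever the bidders are single-minded and the seller's component is an undirected tree of depth $\ell$. Then*
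$$\alpha_1+\dots+\alpha_h\le1+3h\varepsilon .$$

*Proof.* **Step 1: bidders and items.** Write $\mu_\ell=\varepsilon\sum_{a=1}^{k_\ell}1/a$. The harmonic series diverges, so we can choose integers $k_1,\dots,k_h$ in turn such that
$$\varepsilon\mu_\ell\ge h+\mu_1+\dots+\mu_{\ell-1}.\tag{2}$$

Let $M=\prod_{\ell=1}^h\{1,\dots,k_\ell\}$. Let $N$ consist of disjoint crowds $Z_1,\dots,Z_h$ with $|Z_\ell|=k_\ell$. The $a$-th member of $Z_\ell$ is single-minded with bundle $\{g\in M:g_\ell=a\}$. Bundles within a crowd are disjoint, and any two bundles from different crowds intersect.

For each $j\in Z_\ell$, independently draw $X_j=\varepsilon/U_j$ with $U_j$ uniform in $\{1,\dots,k_\ell\}$. Then $\sum_{j\in Z_\ell}\mathbb E[X_j]=\mu_\ell$.

**Step 2: choosing the inviters.** We choose bidders $z_\ell\in Z_\ell$ and numbers $y_\ell\le\varepsilon$ in turn. These choices depend on the mechanism but not on the draws.

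Given $z_1,\dots,z_{\ell-1}$, define a random instance $I_\ell$ as follows.

- The seller is adjacent to all of $Z_1$, and $z_t$ is adjacent to all of $Z_{t+1}$ for each $t<\ell$. There are no other edges.
- The bidders $z_1,\dots,z_{\ell-1}$ have value 1. Every other bidder $j$ has value $X_j$.

The seller's component is a tree of depth $\ell$, and $\mathrm{OPT}\ge\sum_{j\in Z_\ell}X_j$. So the expected welfare is at least $\alpha_\ell\mu_\ell$. By (2), the earlier crowds contribute at most $\varepsilon\mu_\ell$ to it.

Let $\chi_j$ indicate that $j$ receives her bundle in $I_\ell$. We have shown that
$$\sum_{j\in Z_\ell}\mathbb E[X_j\chi_j]\ge(\alpha_\ell-\varepsilon)\sum_{j\in Z_\ell}\mathbb E[X_j].$$
Thus a weighted average of the numbers $\mathbb E[\chi_j\mid X_j=y]$ is at least $\alpha_\ell-\varepsilon$. Choose $z_\ell\in Z_\ell$ and a possible value $y_\ell$ of $X_{z_\ell}$ such that
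$$\mathbb E[\chi_{z_\ell}\mid X_{z_\ell}=y_\ell]\ge\alpha_\ell-\varepsilon.\tag{3}$$
Under the same conditioning, IR bounds her expected payment by $y_\ell\le\varepsilon$.

**Step 3: the utility of each inviter.** Let $I^*$ be $I_h$ with the value of $z_h$ also set to 1. In $I^*$, bidder $z_\ell$ can report the value $y_\ell$ and only her parent as a neighbor. The qualified reports are then distributed as in $I_\ell$ conditioned on $X_{z_\ell}=y_\ell$.

Her true value is 1. By (3) and the payment bound, this deviation gives expected utility at least $\alpha_\ell-2\varepsilon$. By IC, her truthful utility in $I^*$ satisfies
$$\mathbb E[u_{z_\ell}]\ge\alpha_\ell-2\varepsilon.\tag{4}$$

**Step 4: the budget.** In $I^*$, the value of each bidder outside $\{z_1,\dots,z_h\}$ is independent of all other reports. By Lemma 3, these bidders together pay at most $\sum_\ell k_\ell\cdot\varepsilon/k_\ell=h\varepsilon$ in expectation. By WBB, the inviters together receive at most $h\varepsilon$ in expected net transfers.

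The inviters' bundles intersect pairwise, so at most one inviter receives hers. Hence
$$\sum_{\ell=1}^h\mathbb E[u_{z_\ell}]\le1+h\varepsilon .$$
Combining this with (4) proves the theorem. ∎

Theorems 2 and 3 give our main result.

**Theorem 4.** *Let $\alpha_1\ge\alpha_2\ge\cdots\ge0$. The following are equivalent.*

1. *$\sum_h\alpha_h\le1$.*
2. *For all $N$ and $M$, some universally IC, IR and WBB diffusion auction has expected welfare at least $\alpha_h\,\mathrm{OPT}$ for every $h$, every undirected network of critical depth $h$ and all monotone valuations.*
3. *Statement 2 holds with IC, IR and WBB required only in expectation.*

*In particular, the best guarantee over all $N$ and $M$ on undirected networks of critical depth at most $h$ is exactly $1/h$.*

*Proof.* (1 ⇒ 2) Run $\mathrm{DVM}_\ell$ with probability $\alpha_\ell$, and sell nothing with the remaining probability. By Theorem 2 and (1), the expected welfare is at least
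$$\sum_{\ell\le h}\alpha_\ell\,\mathrm{OPT}(L_\ell)\ge\alpha_h\,\mathrm{OPT}.$$

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Apply Theorem 3 for each $h$ and let $\varepsilon\to0$.

For the last claim, take $\alpha_1=\dots=\alpha_h$ and all later terms zero. ∎

The seller need not know the depth. The choice $\alpha_h=\kappa/(h\ln^2(h+1))$, with a normalizing constant $\kappa>0$, serves all depths at once. A guarantee of order $1/h$ for all depths at once is impossible, since the harmonic series diverges.

Theorem 4 also holds for arbitrary directed networks if critical depth is replaced by the largest distance from $s$ to a reachable bidder. For the mechanism, use SSF with VCG and the distance process, drawing $\ell$ with probability $\alpha_\ell$. The lower bound is unchanged, because distance and level coincide on trees.

### 6.2 Deterministic Mechanisms

The benchmark $\mathrm{OPT}(L_1)$ of $\mathrm{DVM}_1$ cannot be extended to even one more bidder on one network. The proof adapts the two-bidder argument of Xiao et al. [4].

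**Proposition 3.** *Suppose a deterministic IC, IR and WBB diffusion auction obtains a fixed positive fraction of $\mathrm{OPT}(L_1)$ on all undirected networks. Let $j$ have level at least two in an undirected network $G$. Then there is no $\delta>0$ such that the welfare on $G$ is always at least $\delta v_j(M)$.*

*Proof.* Suppose such a $\delta$ exists. Let $i$ be the first bidder that lies on all paths from $s$ to $j$, so that $i\in L_1$ and $j\in F_i$. Let $i$ and $j$ be single-minded with bundle $M$ and values $x$ and $y$. Give all other bidders zero valuations.

If $i$ reports no neighbor in $F_i$, the qualified reports are the truthful reports of the network with $F_i$ detached. There she has level one and is the only qualified bidder with a positive value. So she wins $M$ with any positive bid and pays at most that bid. By IC, her truthful utility in $G$ is at least $x$.

At $(x,y)=(\delta/2,1)$, bidder $j$ must receive $M$, so $i$ is paid at least $\delta/2$. By IC, she is also paid at least $\delta/2$ at $(0,1)$.

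When $x=0$, bidder $j$ wins with any positive bid. By IC and IR, she pays at most zero at $(0,1)$. The remaining bidders pay at most zero by IR. This contradicts WBB. ∎

Table 1 compares the welfare guarantees.

| Mechanism | Setting | Welfare guarantee |
|---|---|---|
| $f$-PDM, MUPDM [7] | Single-item or multi-unit, bounded values | Approximation with an additive term |
| MetaMSN [8] | Efficient, non-sensitive classical auction | $\mathrm{OPT}(r_s)$ |
| DRM [1] | Monotone valuations | None |
| SSF with VCG, no-cut process | Monotone valuations, any network of critical depth 1 | $\mathrm{OPT}$ |
| $\mathrm{DVM}_1$ | Monotone valuations, any undirected network | $\mathrm{OPT}(L_1)\ge\mathrm{OPT}(r_s)$ |
| Uniform lottery over $\mathrm{DVM}_1,\dots,\mathrm{DVM}_h$ | Monotone valuations, undirected, critical depth at most $h$ | $\mathrm{OPT}/h$, which is optimal |

*Table 1: Welfare guarantees of diffusion auctions.*

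## 7 Conclusion

For general monotone valuations on undirected networks, IC, IR and WBB together cost exactly a factor of the critical depth in worst-case welfare. When no bidder can cut off another, they cost nothing, even on directed networks.

Two questions remain open. First, we do not know the best ratio on directed networks of critical depth $h\ge2$. Second, our lower bound uses numbers of items and bidders that grow very quickly with $h$, so it does not determine the best ratio when those numbers are bounded.
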